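# Finite-Sample Analysis of Agnostic Policy Search under a Lower-Bounding Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample analysis of least-squares policy iteration assumes a distribution that lower-bounds the stationary distributions of the policies. We ask what this assumption achieves when nothing is assumed about function approximation. Concentrability, the corresponding upper bound, is known to leave the search for the best policy in a class exponentially hard in the horizon $H$. We show that the two bounds together, imposed on all policies, make the sample complexity polynomial in $H$ at every fixed accuracy $\varepsilon$, on any state space and for any finite policy class. The reason is that the value of a policy, as a function of the probability of following it, extends analytically to an ellipse that does not depend on $H$. We then determine the degree of the polynomial. Over the class of $K$-balanced decision processes, which contains those above, the minimax sample complexity is $H^{(\Lambda+o(1))\log(1/\varepsilon)}$ as $H\to\infty$ and then $\varepsilon\to0$. The constant $\Lambda=e^{\Theta(\sqrt K)}$ is given exactly by the conformal map of the ellipse. Uniformly random exploration attains it, and no adaptive algorithm does better.

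**Keywords:** Markov decision processes, agnostic reinforcement learning, off-policy evaluation, lower-bounding distribution, minimax bounds, finite-sample analysis

## 1. Introduction

Least-squares policy iteration (LSPI; Lagoudakis and Parr, 2003) alternates between greedy improvement and policy evaluation in a linear space $\mathcal F$. The performance bound of Lazaric et al. (2012, Theorem 8) combines two kinds of requirements. The first concerns the dynamics: a distribution $\mu$ must dominate the future-state distributions (concentrability), and must itself be dominated by the stationary distribution of every greedy policy. The second concerns approximation: the bound contains the worst error $E_0(\mathcal F)$ with which $\mathcal F$ represents the value of a greedy policy.

In that analysis, the *lower-bounding distribution* $\mu$ is used to transfer errors and eigenvalues between norms. Its authors point out that the assumption is strong, and show that LSPI can fail without it. We ask whether it is strong enough to replace the approximation requirement. If all stationary distributions are comparable to $\mu$, can one find the best policy in an arbitrary class $\Pi$ without approximating any value function?

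This *agnostic* problem is hard in general. Importance sampling solves it with a number of samples exponential in the horizon $H$ (Kearns et al., 1999). Concentrability does not remove the exponential, either offline (Jia et al., 2024) or with online resets to the covering distribution (Krishnamurthy et al., 2025). The known polynomial bounds use other structure: approximate closure of $\Pi$ under policy improvement (Kakade and Langford, 2002; Bagnell et al., 2003), combinatorial conditions on $\Pi$ (Jia et al., 2023), or transitions of rank $d$, at a cost $H^{O(d)}$ (Sekhari et al., 2021). For off-policy evaluation with hidden states, Hu and Wager (2023) showed that mixing alone gives a minimax cost whose exponent is linear in the mixing time. Two-sided bounds on stationary distributions are also common in tabular analyses (e.g., Wang, 2017). We know of no work that studies their effect on the agnostic problem.

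Our findings are the following. **1)** The two-sided bound forces the Bellman residuals of any function under any two policies to be comparable in $L^1(\mu)$. As a consequence, the value along a line of randomized policies is analytic on a fixed ellipse (Theorem 3). **2)** The product of importance ratios can therefore be replaced by a polynomial of degree $O(\log(1/\varepsilon))$. The cost of agnostic search falls from exponential in $H$ to $H^{O(\log(1/\varepsilon))}\log|\Pi|$ (Theorem 5). **3)** This degree is necessary. For the balance condition that drives the proof, we find its leading constant exactly (Theorem 6). **4)** The exponential returns if either bound is dropped, or if the lower bound is imposed only on $\Pi$ (Section 5.2).

Several tools come from earlier work. Expansions of the value around a behavior policy appear in Tang et al. (2020) and Farias et al. (2022), where the change of policy or its effect on the transitions must be small. Low-degree importance weights appear in Cortez-Rodriguez et al. (2023), where low degree is an assumption. Truncating a Taylor series after an analytic change of variable is the interpolation method of Barvinok (2016). Our residual inequality has the form of the perturbation condition of Hilding (1948) and Casazza and Christensen (1997). Hiding a latent process among many observed states follows Sekhari et al. (2021) and Krishnamurthy et al. (2025). The new steps are the derivation of the ellipse from the distributional assumptions, and the construction showing that it cannot be enlarged.

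Section 2 fixes notation. Section 3 proves the analytic continuation, and Section 4 turns it into an algorithm. Section 5 contains the lower bounds, and Section 6 discusses open points. Two lemmas from complex analysis are proved in the appendix.

## 2. Preliminaries

We consider a Markov decision process (MDP) with a measurable state space $\mathcal X$, a set $\mathcal A$ of $m\ge2$ actions, rewards $|r(x,a)|\le1$, a discount factor $\gamma\in(0,1)$, and a target distribution $\sigma$. The horizon is $H=1/(1-\gamma)$. A *policy* is a measurable map $\mathcal X\to\mathcal A$, and a *randomized policy* maps states to distributions over actions. Either induces a kernel $P^\pi$, a reward function $R^\pi$, and a value function $V^\pi$.

We write $\nu f=\int f\,d\nu$. Inequalities between measures hold setwise. The discounted occupancy and the normalized value are

$$d^\pi_\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\,\nu(P^\pi)^t,\qquad J(\pi)=d^\pi_\sigma R^\pi=(1-\gamma)\,\sigma V^\pi\in[-1,1].$$

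A *learner* is given a finite class $\Pi$ of policies. It chooses actions adaptively, observes states and rewards, and may restart from $\sigma$ at any time. After at most $n$ transitions it returns a randomized policy $\hat\pi$, which need not belong to $\Pi$. Its *loss* is $\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)$.

Finally, $\mathbb D$ is the open unit disc, and $e_j$ is the $j$-th elementary symmetric polynomial, with $e_0=1$. For $K>1$ we set

$$\kappa=\frac{K-1}{K+1},\qquad s(z)=|z|+|1-z|,\qquad \Omega=\{z\in\mathbb C:\ \kappa\, s(z)<1\}.$$

Thus $\Omega$ is the interior of an ellipse with foci $0$ and $1$.

## 3. Balanced MDPs

We start from the following assumptions.

**Assumption 1 (Lower-bounding distribution)** *Every policy $\pi$ has a stationary distribution $\rho^\pi$, and there is a distribution $\mu$ with $\mu\le C\rho^\pi$ for all $\pi$.*

**Assumption 2 (Concentrability)** *For the same $\mu$, we have $\sigma\le C'\mu$ and $\rho^\pi\le C'\mu$ for all $\pi$.*

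These are uniform versions of the first two assumptions of Lazaric et al. (2012), who impose the lower bound on greedy policies only and average the concentrability coefficients over time. We make no assumption on features, approximation, or mixing. As an example, take any chain with stationary distribution $\mu$, and let each action hold the chain in place with a state-dependent probability of at most $1-1/c$. Then $C=C'=c$ works, however slowly the chain mixes.

The analysis uses only the following consequence of the two assumptions.

**Definition 1** *The MDP is **$K$-balanced** if there is a distribution $\mu$ such that*

*(B1) $d_\sigma^\pi\le K\mu$ for every policy $\pi$;*

*(B2) for any two policies $\pi,\pi'$, there are measures $\lambda,\lambda'$ between $\mu$ and $K\mu$ with $\lambda(I-\gamma P^\pi)=\lambda'(I-\gamma P^{\pi'})$.*

In words, (B2) asks for a common initial measure, possibly signed, from which both policies have occupancies comparable to $\mu$.

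**Lemma 2** *Under Assumptions 1 and 2, the MDP is $K$-balanced for every $K\ge(CC')^2$ and every $\gamma$.*

**Proof** We have $\rho^\pi/C'\le\mu\le C\rho^\pi$. The map $\nu\mapsto d^\pi_\nu$ is linear, monotone, and fixes $\rho^\pi$, so $d_\mu^\pi$ obeys the same bounds. Hence $\mu/(CC')\le d^\pi_\mu\le CC'\mu$. The measure $\lambda=CC'd_\mu^\pi$ lies between $\mu$ and $K\mu$, and $\lambda(I-\gamma P^\pi)=(1-\gamma)CC'\mu$ does not depend on $\pi$. Moreover, $d^\pi_\sigma\le C'd^\pi_\mu\le K\mu$. ■

For a policy $\pi$ and $z\in[0,1]$, let $\pi_z$ play $\pi(x)$ with probability $z$, and otherwise play one of the other actions uniformly at random. Then $\pi_1=\pi$, while $\pi_{1/m}$ is the uniform policy for every $\pi$.

**Theorem 3** *In a $K$-balanced MDP, for every policy $\pi$, the function $z\mapsto J(\pi_z)$ extends to an analytic function $J_\pi$ on $\Omega$, and*

$$|J_\pi(z)|\le1+\frac{4K|1-z|}{1-\kappa s(z)}.\tag{1}$$

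**Remark 1** Neither the domain nor the bound involves $\gamma$ or $\mathcal X$. In a general MDP, the Neumann series only gives a neighborhood of $[0,1]$ of width about $1/H$.

The proof rests on the next lemma, in which $\|f\|_1=\mu|f|$.

**Lemma 4 (Residual inequality)** *Assume (B2). Let $P^+$ and $P^-$ be the kernels of two randomized policies, let $f:\mathcal X\to\mathbb C$ be bounded and measurable, and let $g^\pm=(I-\gamma P^\pm)f$. Then*

$$\|g^+-g^-\|_1\le\kappa\big(\|g^+\|_1+\|g^-\|_1\big).$$

**Proof** Suppose first that $f$ is real. Let $\overline g=\max(g^+,g^-)$ and $\underline g=\min(g^+,g^-)$. At each state, let $\pi$ maximize and $\pi'$ minimize $f(x)-\gamma\int f(y)P(dy|x,a)$ over $a$. With the measures given by (B2),

$$\lambda\overline g\le\lambda(I-\gamma P^\pi)f=\lambda'(I-\gamma P^{\pi'})f\le\lambda'\underline g.$$

After division by $(K+1)/2$, both measures have $\mu$-densities in $[1-\kappa,1+\kappa]$. Therefore $\mu\overline g-\kappa\mu|\overline g|\le\mu\underline g+\kappa\mu|\underline g|$. This is the claim, since $\overline g-\underline g=|g^+-g^-|$ and $|\overline g|+|\underline g|=|g^+|+|g^-|$.

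For complex $f$, apply the real case to $\mathrm{Re}(e^{i\vartheta}f)$ and integrate over $\vartheta$, using $\int_0^{2\pi}|\mathrm{Re}(e^{i\vartheta}z)|\,d\vartheta=4|z|$. ■

**Proof [Theorem 3]** Let $P^+,R^+$ correspond to $\pi_1$, and $P^-,R^-$ to $\pi_0$.

**Step 1:** On bounded functions define $B=\gamma(P^+-P^-)(I-\gamma P^+)^{-1}$. Lemma 4 with $f=(I-\gamma P^+)^{-1}g$ gives

$$\|Bg\|_1\le\kappa\big(\|g\|_1+\|g+Bg\|_1\big).\tag{2}$$

In particular, $\|Bg\|_1\le(K-1)\|g\|_1$. So $B$ extends to a bounded operator on complex $L^1(\mu)$, where Equation 2 still holds.

**Step 2:** Let $z\in\Omega$, $U_z=I-(z-1)B$, and $h=U_zg$. Then $g=h+(z-1)Bg$ and $g+Bg=h+zBg$. Equation 2 yields $(1-\kappa s(z))\|Bg\|_1\le2\|h\|_1$, and thus

$$\|g\|_1\le\Big(1+\frac{2|1-z|}{1-\kappa s(z)}\Big)\|U_zg\|_1 .$$

The set of $z\in\Omega$ at which $U_z$ is invertible is open and contains $1$. It is also closed in $\Omega$, because a limit of invertible operators with uniformly bounded inverses is invertible. Hence $U_z^{-1}$ exists and is analytic on all of $\Omega$.

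**Step 3:** Define the analytic $L^1(\mu)$-valued functions

$$D_z=U_z^{-1}(R^+-R^-+BR^+),\qquad g_z=R^++(z-1)D_z.$$

Set $J_\pi(z)=d^\pi_\sigma g_z$. By (B1), $d_\sigma^\pi$ is a functional of norm at most $K$ on $L^1(\mu)$, so $J_\pi$ is analytic.

For $z\in[0,1]$, let $V=V^{\pi_z}$ and $D=R^+-R^-+\gamma(P^+-P^-)V$. The Bellman equation reads $(I-\gamma P^+)V=R^++(z-1)D$. Applying $B$ gives $U_zD=R^+-R^-+BR^+$. So $D=D_z$, and $J_\pi(z)=(1-\gamma)\sigma V=J(\pi_z)$.

Finally, for every $z\in\Omega$ we have $Bg_z=D_z-R^++R^-$ and $g_z+Bg_z=R^-+zD_z$. Equation 2 gives $\|D_z\|_1\le4+\kappa s(z)\|D_z\|_1$, and Equation 1 follows. ■

## 4. Finite-Sample Bound for Policy Search

Trajectories of the uniform policy give unbiased estimates of the derivatives of $J_\pi$ at $1/m$. The Taylor series at that point need not converge at $1$, so we first change variables.

Call $(\psi,\eta,\bar s)$ *admissible* if $\psi$ is analytic on $\mathbb D$ with real Taylor coefficients, $\eta\in(0,1)$, and

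$$\psi(0)=1/m,\qquad\psi(\eta)=1,\qquad \sup_{\mathbb D}\,s\circ\psi\le\bar s<1/\kappa .$$

Let $\theta(z)=(mz-1)/(m-1)$. Given a degree $k$, let $w_j$ be the value at $\eta$ of the degree-$k$ Taylor polynomial of $(\theta\circ\psi)^j$ at $0$.

---

**Algorithm 1** Policy search with polynomial importance weights.

**Input:** class $\Pi$, weights $w_0,\dots,w_k$, integers $n_1,n_2,T$

1. Draw $n_2$ groups of $n_1$ trajectories $(x_t,a_t)_{0\le t<T}$, starting from $\sigma$ and using uniformly random actions.
2. For each $\pi\in\Pi$ and each trajectory, set $\xi_t=m\,\mathbb I\{a_t=\pi(x_t)\}-1$ and compute
$$W_t=\sum_{j=0}^kw_j\,e_j(\xi_0,\dots,\xi_t),\qquad Y=(1-\gamma)\sum_{t<T}\gamma^tW_t\,r(x_t,a_t).$$
3. Let $\widehat J(\pi)$ be the median of the $n_2$ group averages of $Y$.

**Return** $\hat\pi\in\arg\max_{\pi\in\Pi}\widehat J(\pi)$

---

**Theorem 5** *Let the MDP be $K$-balanced, let $(\psi,\eta,\bar s)$ be admissible, and let $\varepsilon,\delta\in(0,1)$. Set $L=1+4K\bar s/(1-\kappa\bar s)$ and*

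$$k=\left\lfloor\frac{\log\frac{8L}{(1-\eta)\varepsilon}}{\log(1/\eta)}\right\rfloor,\quad n_1=\left\lceil\frac{512(\bar s^2mH)^k}{\varepsilon^2}\right\rceil,\quad n_2=\left\lceil8\log\frac{|\Pi|}\delta\right\rceil,\quad T=\lceil H\log n_1\rceil .$$

*With probability at least $1-\delta$, we have $|\widehat J(\pi)-J(\pi)|\le\varepsilon/2$ for all $\pi\in\Pi$. On this event the loss of Algorithm 1 is at most $\varepsilon$.*

**Remark 1** Lemma 10 in the appendix gives an elementary admissible triple, for which $\bar s\le2$, $L\le9K^2$, and

$$k\le e^{5\sqrt K}\big(5\sqrt K+\log(72K^2/\varepsilon)\big).$$

The algorithm then uses $\widetilde O\big((4mH)^kH\varepsilon^{-2}\log(|\Pi|/\delta)\big)$ transitions, with $k$ independent of $H$. It needs $K$, but not $\mu$.

**Remark 2** On a finite state space, the greedy policies of a $d$-dimensional linear space, with ties broken by a fixed rule, are determined by the signs of at most $m^2|\mathcal X|$ affine functions on $\mathbb R^d$. Hence $\log|\Pi|=O(d\log(m|\mathcal X|))$. Theorem 5 competes with the best of these policies, and no term like $E_0(\mathcal F)$ appears.

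**Remark 3** Restarts can be avoided when $\sigma$ is stationary for the uniform policy and the resulting state-action process is β-mixing. Cut one stationary trajectory into blocks of length $T'\ge T$ and keep every second block. Replacing $q$ such blocks by independent ones changes any probability by at most $q\beta_{T'}$ (Yu, 1994; Lazaric et al., 2012, Proposition 15). The theorem then holds with failure probability $\delta+n_1n_2\beta_{T'}$.

**Proof [Theorem 5]** Fix $\pi$, and let $Y_\infty$ denote $Y$ with $T=\infty$.

**Step 1:** The likelihood ratio of $\pi_z$ to the uniform policy at step $t$ is $1+\theta(z)\xi_t$. For real $z$ near $1/m$, expanding the product of these ratios gives

$$J_\pi(z)=\sum_{j\ge0}J_j\,\theta(z)^j,\qquad J_j=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big[e_j(\xi_0,\dots,\xi_t)\,r(x_t,a_t)\big].$$

The rearrangement is justified by absolute convergence when $\gamma(1+m|\theta(z)|)<1$. By the identity theorem, the expansion holds in a complex neighborhood of $1/m$.

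Since $\theta\circ\psi$ vanishes at $0$, the degree-$k$ Taylor polynomial of $J_\pi\circ\psi$ takes the value $\sum_{j\le k}w_jJ_j=\mathbb EY_\infty$ at $\eta$. By Theorem 3, $|J_\pi\circ\psi|\le L$ on $\mathbb D$, so all its Taylor coefficients are bounded by $L$. Therefore

$$|\mathbb EY_\infty-J(\pi)|\le\frac{L\eta^{k+1}}{1-\eta}\le\frac\varepsilon8.\tag{3}$$

**Step 2:** We have $|\theta(z)|=|z-(1-z)/(m-1)|\le s(z)$ and $\theta(1)=1$. The same Taylor estimate, applied to $(\theta\circ\psi)^j$, gives $|w_j-1|\le\bar s^j$. As $\bar s\ge1$, it follows that $|w_j|\le2\bar s^j$.

The $\xi_t$ are independent and centered, with variance $m-1$. The variables $e_j(\xi_0,\dots,\xi_t)$ are thus orthogonal, with second moments $\binom{t+1}j(m-1)^j$. Since $(1-\gamma)\sum_t\gamma^t\binom{t+1}j\le H^j$,

$$\Sigma:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb EW_t^2\le4\sum_{j\le k}(\bar s^2mH)^j\le8(\bar s^2mH)^k\le\frac{n_1\varepsilon^2}{64}.$$

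The Cauchy-Schwarz inequality gives $\mathbb EY^2\le\Sigma$ and $\mathbb E|Y_\infty-Y|\le\sqrt{\gamma^T\Sigma}\le\varepsilon/8$, where we used $\gamma^T\le1/n_1$.

**Step 3:** By Chebyshev's inequality, a group average is farther than $\varepsilon/4$ from $\mathbb EY$ with probability at most $1/4$. By Hoeffding's inequality, the median is that far with probability at most $e^{-n_2/8}\le\delta/|\Pi|$. Equation 3, Step 2, and a union bound complete the proof. ■

## 5. The Minimax Exponent

In this section we show that the degree in Theorem 5 is optimal, and then that neither assumption can be dropped.

### 5.1 Matching Bounds for Balanced MDPs

Fix $K>1$ and $m\ge2$. For an integer $H\ge2$, let $n^*(H,\varepsilon)$ be the least $n$ with the following property. For every state space and every class with $|\Pi|\le m^H$, some learner using $n$ transitions has expected loss at most $\varepsilon$ on all $K$-balanced MDPs with horizon $H$.

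Let $\varphi:\Omega\to\mathbb D$ be the conformal bijection with $\varphi(1/m)=0$ and $\varphi'(1/m)>0$. By symmetry, $\varphi$ is real and increasing on the real axis. Define

$$\tau=\varphi(1)\in(0,1),\qquad\Lambda=\Lambda(K,m)=\frac1{\log(1/\tau)}.$$

**Theorem 6** *As $\varepsilon\to0$, both*

$$\liminf_{H\to\infty}\frac{\log n^*(H,\varepsilon)}{\log H}\qquad\text{and}\qquad\limsup_{H\to\infty}\frac{\log n^*(H,\varepsilon)}{\log H}$$

*are equal to $(\Lambda+o(1))\log(1/\varepsilon)$. The lower bound holds on finite MDPs that also satisfy Assumptions 1 and 2 with $C=(K+1)/2$ and $C'=\max\{K,3\}$.*

**Remark 1** The sample complexity is polynomial in $H$ for each $\varepsilon$, but no bound is polynomial in $H$ and $1/\varepsilon$ jointly. This also holds under Assumptions 1 and 2 themselves. For $C>1$ and $C'\ge3$, the coefficient of $\log(1/\varepsilon)$ lies between $\Lambda(\min\{2C-1,C'\},m)$ and $\Lambda((CC')^2,m)$.

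**Remark 2** By Lemma 10, $\Lambda=e^{\Theta(\sqrt K)}$ as $K\to\infty$, uniformly in $m$. So the exponential dependence of the degree on $\sqrt K$ is unavoidable. For two actions, the classical formula for the conformal map of an ellipse (Nehari, 1952) gives

$$\tau=\frac{\sum_{j\in\mathbb Z}q^{(j+1/2)^2}}{\sum_{j\in\mathbb Z}q^{j^2}},\qquad q=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^4 .$$

For $K=2,4,9$, this gives $\Lambda\approx0.93,\ 2.33,\ 8.78$. The proofs do not use this formula.

To prove the lower bound, we build a balanced MDP whose value is flat to high order at $z=1/m$ and large at $z=1$. The building block is a noisy counter $y\in\mathbb Z_N$. It advances by one with probability $z$, and is then redrawn uniformly with probability $1-\kappa$. For an $N$-th root of unity $\omega\ne1$, one such step multiplies $\mathbb E\,\omega^y$ by

$$\chi_\omega(z)=\kappa(1-z+z\omega).$$

The link with Theorem 3 is the identity $\max_{|\omega|=1}|\chi_\omega(z)|=\kappa s(z)$. It allows mixtures of counters to imitate powers of $\varphi$, as the next lemma shows. Its proof is in the appendix.

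**Lemma 7** *For every $\eta\in(0,\tau)$ there are an odd $N\ge3$ and $L_0<\infty$ such that the following holds for all $k\ge1$. There are finitely many nonzero complex numbers $c_{\omega,\ell}$, indexed by $N$-th roots of unity $\omega\ne1$ and integers $\ell\ge0$, with $\sum|c_{\omega,\ell}|=1$, for which the real polynomial*

$$Q(z)=\mathrm{Re}\sum_{\omega,\ell}c_{\omega,\ell}\,\chi_\omega(z)^\ell,\qquad z\in\mathbb R,$$

*has a zero of order at least $k$ at $1/m$ and satisfies $Q(1)\ge\eta^k/L_0$.*

**The construction.** Fix such coefficients and an integer $H\ge2$ that is at least every $\ell$ that occurs. Fix also a large integer $M$ and a *key* $\alpha\in\mathcal A^H$, and let $\gamma=1-1/H$.

A random *label* $u=(\omega,S)$ is obtained by drawing $(\omega,\ell)$ with probability $|c_{\omega,\ell}|$, and then a uniform $\ell$-subset $S$ of $\{1,\dots,H\}$. We put $\hat c_u=c_{\omega,\ell}/|c_{\omega,\ell}|$.

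The MDP has an idle state $\circ$, two payout states $\oplus$ and $\ominus$, and states $(t,u,y,i)$. Here $t\in\{1,\dots,H\}$ is the layer, $y\in\mathbb Z_N$ is the counter, and $i\in\{1,\dots,M\}$ is a copy index, drawn afresh and uniformly at every step. The reward is $1$ at $\oplus$, $-1$ at $\ominus$, and $0$ elsewhere. The distribution $\sigma$ is the point mass at $\circ$. The transitions are as follows.

1. The state $\circ$ is left with probability $1/H$ at each step. The chain then enters layer 1 with a fresh label and a counter of law $(1+\kappa\,\mathrm{Re}\,\omega^y)/N$.
2. In layer $t$, let $b_t=1$ if the action is $\alpha_t$, and $b_t=0$ otherwise. If $t\in S$, the counter advances by $b_t$ and is then redrawn uniformly with probability $1-\kappa$. If $t\notin S$, it is unchanged. The label is kept and the layer increases by one.
3. After the update in layer $H$, a sign $Z$ with conditional mean $\kappa\,\mathrm{Re}(\hat c_u\omega^y)$ is drawn, and the chain enters the corresponding payout state. From there it returns to $\circ$ with probability $1/H$ at each step.

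We call one traversal of the layers a *pass*. Since $\omega^2\neq1$, the initial counter satisfies $\mathbb E[\omega^y\,|\,u]=\kappa/2$. A pass played with a fixed sequence of actions therefore has

$$\mathbb EZ=F(b):=\frac{\kappa^2}2\,\mathbb E_u\,\mathrm{Re}\Big[\hat c_u\prod_{t\in S}\chi_\omega(b_t)\Big]\in\big[-\tfrac12,\tfrac12\big].\tag{4}$$

The class $\Pi$ consists of the $m^H$ policies that play one action per layer, and a fixed action elsewhere. These are the greedy policies of a linear space of action-value functions of dimension $mH$.

**Lemma 8** *This MDP is $K$-balanced. It also satisfies Assumptions 1 and 2 with $C=(K+1)/2$ and $C'=\max\{K,3\}$.*

**Proof** Partition the states into *stages*: $\{\circ\}$, $\{\oplus,\ominus\}$, and one stage for each $(t,u)$. The stages form a Markov chain that ignores actions and counters. Let $\mu$ spread its discounted occupancy uniformly within each stage. Let $\bar\mu$ do the same with its stationary distribution.

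**Step 1:** We claim that, under any policy and at any time, the law of the state given its stage has density in $[1-\kappa,K]$ with respect to the uniform law. This is immediate at $\circ$ and on the payout stage. In the layers, the lower bound holds initially and is restored by each update with $t\in S$.

For the upper bound, suppose that $j$ such updates have occurred in the current pass. For $l<j$, the last redraw was followed by exactly $l$ updates with probability $(1-\kappa)\kappa^l$. In that case, the counter can equal $y$ only if the redrawn value lay in $\{y-l,\dots,y\}$. With probability $\kappa^j$ there was no redraw, and the same reasoning applies to the initial counter. The density is therefore at most

$$(1+\kappa)\Big[(1-\kappa)\sum_{l<j}(l+1)\kappa^l+(j+1)\kappa^j\Big]=(1+\kappa)\sum_{l\le j}\kappa^l\le K .$$

This proves the claim, and with it (B1). Every policy induces an irreducible aperiodic chain, so letting time tend to infinity gives $(1-\kappa)\bar\mu\le\rho^\pi\le K\bar\mu$. The idle phase, the pass, and the payout phase each last $H$ steps on average, so $\bar\mu(\circ)=1/3$. Since $1/(1-\kappa)=(K+1)/2$, both assumptions hold with $\bar\mu$.

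**Step 2:** For (B2), fix $\pi$ and $\pi'$. We construct a function $h$ that does not depend on the copy index, has mean zero on each stage, and satisfies $|h|\le K-1$. With $h_\pm$ denoting its positive and negative parts, we take $\lambda=(1+h_+)\mu$ and $\lambda'=(1+h_-)\mu$. The required identity is

$$h\mu=\gamma\big(\lambda P^\pi-\lambda'P^{\pi'}\big).\tag{5}$$

The two measures give equal mass to each stage. The right-hand side thus vanishes at $\circ$ and on layer 1, and we set $h=0$ there.

Fix $u$, and write $h_t(y)$ for the value of $h$ in layer $t$. The stage masses satisfy $\mu(t+1,u)=\gamma\mu(t,u)$, so Equation 5 determines $h_{t+1}$ from $h_t$. If $t\notin S$, then $h_{t+1}=h_t$. If $t\in S$, let $p_y$ and $p'_y$ be the fractions of the copies of $(t,u,y)$ at which $\pi$ and $\pi'$ play $\alpha_t$. The difference between the two normalized flows from $y$ to $y+1$ is

$$\Phi(y)=p_y\big(1+h_t(y)_+\big)-p'_y\big(1+h_t(y)_-\big)=p_y-p'_y+q_yh_t(y),$$

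for some $q_y\in\{p_y,p'_y\}$. The redrawn masses cancel, which leaves

$$h_{t+1}(y)=\kappa\big(h_t(y)-\Phi(y)+\Phi(y-1)\big).$$

By induction, $h_t(y)=G_t(y)-G_t(y-1)$, where $G_1=0$, $G_{t+1}=G_t$ for $t\notin S$, and, for $t\in S$,

$$G_{t+1}(y)=\kappa\big((1-q_y)G_t(y)+q_yG_t(y-1)+p'_y-p_y\big).$$

In the last case $\|G_{t+1}\|_\infty\le\kappa(\|G_t\|_\infty+1)$. Hence $\|G_t\|_\infty\le\kappa/(1-\kappa)=(K-1)/2$ for all $t$. So $h_t$ has mean zero and $|h_t|\le K-1$. The same holds for the function $h^u_{H+1}$ produced by the last update.

On the payout stage, set

$$h(\oplus)=-h(\ominus)=\kappa\,\mathbb E_u\,\frac1N\sum_yh^u_{H+1}(y)\,\mathrm{Re}(\hat c_u\omega^y).$$

This is at most $K-1$ in absolute value. Equation 5 holds at both payout states, because $(1-\gamma^2)\mu(\oplus)=\frac\gamma2\sum_u\mu(H,u)$ and $\mu(H,u)$ is proportional to the probability of $u$. ■

We now rename the states within each layer by a permutation unknown to the learner. This affects neither $\Pi$ nor Lemma 8.

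**Lemma 9** *Let $b$ have independent Bernoulli$(1/m)$ coordinates. Suppose that $\mathbb EF(b)=0$ and $F(\mathbf 1)>0$, and let $v=\mathbb EF(b)^2$. If $n\le F(\mathbf 1)^2/(8v)$ and $M\ge4(n+H)^2/F(\mathbf 1)$, then every learner has expected loss at least $F(\mathbf 1)/48$ for some key and some renaming.*

**Proof** The timing of the passes does not depend on the actions. So every randomized policy has $J(\pi)=c_H\mathbb E_\pi Z$, where $c_H=\mu(\{\oplus,\ominus\})$. Counting only the first payout phase gives

$$c_H\ge\frac\gamma{1+\gamma}\cdot\gamma^H\cdot\frac1{1+\gamma}\ge\frac1{24}.$$

The policy in $\Pi$ that plays the key has $\mathbb EZ=F(\mathbf 1)$.

Draw the key and the renamings uniformly at random. After the $n$ transitions, let the returned policy play one more pass. It suffices to show that the expected sign of this pass is at most $F(\mathbf 1)/2$.

At most $n+H$ copy indices are used, and we may draw them in advance. They are all distinct except with probability $(n+H)^2/M\le F(\mathbf 1)/4$ or less. Condition on their being distinct. Every layer state visited is then new, so its name is uniform among the unused names of its layer, whatever the key, the label, and the counter. The names can thus be treated as part of the learner's internal randomness. In particular, the actions in a pass are independent of its label, initial counter, and redraws. Given everything the learner has seen, the sign of a completed pass has mean $F(b)$.

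Let $\mathbb P_\alpha$ be the law of the learner's record, including the actions of the extra pass but not its sign. Let $\mathbb P_0$ be the corresponding law when all signs are fair coins. Since $|F|\le1/2$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)=\mathbb E_0\sum-\tfrac12\log\big(1-F(b)^2\big)\le\mathbb E_0\sum F(b)^2,$$

where the sums run over the at most $n$ passes whose signs were observed.

Under $\mathbb P_0$ the actions do not depend on $\alpha$. For any fixed actions, a uniform key makes the coordinates of $b$ independent Bernoulli$(1/m)$. The divergence therefore averages to at most $nv$ over $\alpha$. For the same reason, $\mathbb E_0F(b)$ averages to zero in the extra pass. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_\alpha F(b)$ in that pass is at most $\sqrt{nv/2}\le F(\mathbf 1)/4$. Adding the probability of a repeated index completes the proof. ■

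**Proof [Theorem 6]**

**Step 1 (upper bound):** Fix $\eta\in(\tau,1)$. The map $\psi(\zeta)=\varphi^{-1}(\tau\zeta/\eta)$ sends $\mathbb D$ into a compact subset of $\Omega$, so it is admissible for some $\bar s$. Theorem 5, with accuracy $\varepsilon/2$ and $\delta=\varepsilon/4$, gives expected loss at most $\varepsilon$. Its degree is

$$k=\frac{\log(1/\varepsilon)}{\log(1/\eta)}+O(1),$$

where the $O(1)$ term is bounded in terms of $K,m,\eta$. For fixed $\varepsilon$ and $|\Pi|\le m^H$, the algorithm uses $O(H^{k+2}\log H)$ transitions. The limit superior is thus at most $k+2$. Now let $\varepsilon\to0$, and then $\eta\downarrow\tau$.

**Step 2 (lower bound):** Fix $\eta\in(0,\tau)$, and let $L_0$ be given by Lemma 7. For small $\varepsilon$, let $k\ge1$ be the largest integer with $\varepsilon<\kappa^2\eta^k/(96L_0)$. Write the corresponding polynomial as $Q(z)=\sum_{j\ge k}Q_j(z-1/m)^j$. It does not depend on $H$.

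The function $F$ in Equation 4 is symmetric and affine in each coordinate, and $F(z,\dots,z)=\kappa^2Q(z)/2$. Such a function is determined by its diagonal, so

$$F(b)=\frac{\kappa^2}2\sum_{j\ge k}Q_j\binom Hj^{-1}e_j\big(b_1-\tfrac1m,\dots,b_H-\tfrac1m\big).$$

By orthogonality, $\mathbb EF(b)=0$ and $v\le\sum_{j\ge k}Q_j^2\binom Hj^{-1}=O(H^{-k})$, the sum having a fixed finite number of terms. Moreover, $F(\mathbf 1)/48=\kappa^2Q(1)/96>\varepsilon$.

Lemmas 8 and 9 now give $n^*(H,\varepsilon)>F(\mathbf 1)^2/(8v)$. The limit inferior is therefore at least $k=\log(1/\varepsilon)/\log(1/\eta)-O(1)$. Let $\varepsilon\to0$, and then $\eta\uparrow\tau$. ■

### 5.2 A Negative Result for Weaker Assumptions

The analysis of LSPI needs the lower bound only for the policies that the algorithm can produce. That is not enough for agnostic search.

Modify the construction by taking $m=N=2$, drawing $S$ uniformly among the sets of size $\ell=\lfloor H/2\rfloor$, and removing the redraws. Start the counter at $0$ with probability $3/4$, and let $\mathbb E[Z\,|\,y]=(-1)^{y+\ell}/2$. Then

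$$F(b)=\frac14\,\mathbb E_S\prod_{t\in S}(2b_t-1),\qquad F(\mathbf 1)=\frac14,\qquad v=\frac1{16}\binom H\ell^{-1}.$$

The proof of Lemma 9 applies unchanged. Any learner with at most $\frac18\binom H\ell=2^{H-O(\log H)}$ transitions has expected loss at least $1/192$ on some instance.

Given the stage, the state has density at most $2$ under every policy, and at least $1/2$ under every policy in $\Pi$. With respect to $\bar\mu$, Assumption 2 therefore holds with $C'=3$, and Assumption 1 restricted to $\Pi$ holds with $C=2$.

The same MDP satisfies Assumption 1 for all policies with respect to a different distribution, namely the point mass at $\circ$, with $C=3$. Hence neither assumption suffices alone, and they must refer to the same $\mu$.

## 6. Conclusions

We showed that a lower-bounding distribution, combined with concentrability and imposed on all policies, can replace every approximation assumption in policy search. The sample complexity becomes polynomial in the horizon, with a degree proportional to $\log(1/\varepsilon)$. For balanced MDPs we found the constant of proportionality. The same ellipse governs both directions: the residual inequality makes values analytic on it, and noisy counters imitate the powers of its conformal map.

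**Technical issues.** Two points remain open.

1. *The constant in terms of $C$ and $C'$.* Theorem 6 is exact for $K$-balanced MDPs. For the smaller class defined by Assumptions 1 and 2, we obtain the order $\log(1/\varepsilon)$ of the exponent, but only upper and lower bounds on its coefficient.
2. *The order of the limits.* Theorem 5 holds for all parameter values, whereas the matching lower bound takes $H\to\infty$ first. We have not determined the complexity when $\varepsilon$ decreases with $H$.

**Extensions.** Two variants of the problem seem worth studying.

1. *Simulators.* The lower bound uses the fact that the learner cannot return to a layer state it has visited. A simulator might allow a bound polynomial in both $H$ and $1/\varepsilon$.
2. *Computation.* Algorithm 1 enumerates $\Pi$. It would be useful to know whether its objective can be optimized with polynomially many calls to a classification oracle.

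## Appendix A.

This appendix contains the two arguments from complex analysis used above.

### A.1 Mixtures of Counters

**Proof [Lemma 7]** Let $z_0=1/m$. For $\varrho>1$, the function $\varphi_\varrho(z)=\varphi(z_0+(z-z_0)/\varrho)$ is analytic and bounded by $1$ on a dilate of $\Omega$. By convexity, this dilate contains $\overline\Omega$. Choose $\varrho$ so close to $1$ that $\varphi_\varrho(1)\ge\eta$. Then choose $\Delta>0$ such that the dilate contains the closed ellipse $\{\kappa s\le1+2\Delta\}$. Let $\Gamma$ be the boundary of this ellipse.

We have $\max_{|\omega|=1}|\chi_\omega(\zeta)|=1+2\Delta$ on the compact set $\Gamma$. Hence, for a large odd $N$, every $\zeta\in\Gamma$ has an $N$-th root of unity $\omega\ne1$ with $|\chi_\omega(\zeta)|\ge1+\Delta$. Assign to $\zeta$ the first such root. The function $\chi_\omega$ is affine with slope $\kappa(\omega-1)$, and $|\chi_\omega|\le1$ on $\Omega$. Therefore

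$$\frac1{\zeta-z}=\kappa(\omega-1)\sum_{\ell\ge0}\frac{\chi_\omega(z)^\ell}{\chi_\omega(\zeta)^{\ell+1}},\qquad z\in\Omega .$$

Substituting this into Cauchy's formula on $\Gamma$ gives, uniformly on $\Omega$,

$$\varphi_\varrho(z)^k=\sum_{\omega,\ell}a_{\omega,\ell}\,\chi_\omega(z)^\ell,\qquad\sum_{\omega,\ell}|a_{\omega,\ell}|\le L_1:=\frac{\mathrm{length}(\Gamma)}{\pi\Delta}.$$

Neither $N$ nor $L_1$ depends on $k$.

Truncate the series at $\ell\le\ell_0$. Since $\varphi_\varrho^k$ vanishes to order $k$ at $z_0$, the degree-$(k-1)$ Taylor polynomial of the truncated series at $z_0$ tends to zero as $\ell_0\to\infty$. Express this polynomial in the basis $1,\chi_\omega,\dots,\chi_\omega^{k-1}$ for one fixed $\omega$, and subtract it.

For large $\ell_0$, the result vanishes to order at least $k$ at $z_0$. Its coefficients have absolute sum at most $2L_1$, and its real part at $1$ is at least $\eta^k/2$. Dividing by the absolute sum proves the lemma with $L_0=4L_1$. ■

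### A.2 An Explicit Change of Variable

**Lemma 10** *Let $v_0=\arcsin(m^{-1/2})$. The triple*

$$\psi(\zeta)=\sin^2\Big(v_0+\frac{2\operatorname{artanh}\zeta}{\pi\sqrt K}\Big),\qquad\eta=\tanh\Big(\frac{\pi\sqrt K}2\Big(\frac\pi2-v_0\Big)\Big),\qquad\bar s=1+\frac1K$$

*is admissible, with $1-\kappa\bar s=1/K$ and $1-\eta\ge e^{-5\sqrt K}$. Moreover,*

$$\frac12\Big(\exp\frac{\pi(K-1)}{4\sqrt K}-1\Big)\le\Lambda\le e^{5\sqrt K}.$$

**Proof** By construction, $\psi(0)=1/m$ and $\psi(\eta)=1$. For complex $v$,

$$s(\sin^2v)=|\sin v|^2+|\cos v|^2=\cosh(2\,\mathrm{Im}\,v).$$

Since $|\mathrm{Im}\operatorname{artanh}\zeta|<\pi/4$ on $\mathbb D$, we obtain $s\circ\psi\le\cosh(K^{-1/2})\le1+1/K$. The identity $1-\kappa\bar s=1/K$ is immediate. The bound on $\eta$ follows from $1-\tanh x\ge e^{-2x}$ and $\pi^2/2<5$.

The Schwarz lemma, applied to $\varphi\circ\psi$, gives $\tau\le\eta$. Hence $\Lambda\le1/(1-\eta)\le e^{5\sqrt K}$.

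For the lower bound, $\Omega$ lies in the strip $|\mathrm{Im}\,z|<a$, where $a=\sqrt K/(K-1)$ is its semi-minor axis. The function $\tanh\big(\pi(z-1/m)/(4a)\big)$ maps this strip into $\mathbb D$ and vanishes at $1/m$. Composing it with $\varphi^{-1}$ and using the Schwarz lemma gives $\tau\ge\tanh x$, with $x=\pi/(8a)$. Therefore $1/\Lambda\le1/\tau-1\le2/(e^{2x}-1)$. ■
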